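\documentclass{siamltex}
\usepackage{amsmath,amsfonts,amssymb}

\def\ra{\mathfrak a}
\def\RR{\mathbb{R}}
\def\CC{\mathbb{C}}
\def\Range{{\rm Range}}
\def\blkdiag{{\rm blkdiag}}
\newcommand{\Ham}{\mathcal{H}}
\newcommand{\Sym}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Sec}{\mathfrak{S}}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{Subspace iteration for the algebraic Riccati equation without a spectral gap%
\thanks{  }}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Cayley subspace iteration of Lin and Simoncini for the Riccati equation
$A^*X+XA-XFX+G=0$ when the Hamiltonian matrix has eigenvalues on or near the imaginary axis.
For a fixed equation whose imaginary eigenvalues have Jordan blocks of even size, and under a
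transversality condition on the initial matrix, we find the leading term that these eigenvalues
contribute to the error, for arbitrary admissible shifts. Its size is given by a scalar
interpolation problem, whose order we determine for all real shifts and for complex shifts that
do not approach the mirrored eigenvalue tangentially. We then consider bounded classes of
equations with $F\succeq0$ and suitable initial matrices, in which the closed loop spectrum lies
in a sector of half-angle $\theta$ and a bounded number of controllable eigenvalues may come
arbitrarily close to the axis. The smallest worst case error attainable in $k$ steps is
$\exp(-\sqrt{2\pi(\pi-2\theta)k}\,)$ up to a power of $k$ if $\theta<\pi/2$, and is of exact
order $1/k$ if $\theta=\pi/2$. These bounds depend neither on the spectral gap nor on the
dimension.
\end{abstract}

\pagestyle{myheadings}
\thispagestyle{plain}
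\markboth{Subspace iteration without a spectral gap}{Subspace iteration without a spectral gap}

\section{Introduction}

This paper concerns the iterative solution of the continuous algebraic Riccati equation
\begin{equation}\label{eqn:main}
A^*X+XA-XFX+G=0,\qquad F=F^*,\quad G=G^*,
\end{equation}
with $A,F,G\in\CC^{n\times n}$. A matrix $X$ solves (\ref{eqn:main}) exactly when the range of
$[I;X]$ is invariant under the Hamiltonian matrix
$$
\Ham=\begin{bmatrix}A&-F\\-G&-A^*\end{bmatrix}.
$$
In control one looks for a Hermitian solution $X_+$ such that the closed loop matrix
$A_+=A-FX_+$ has no eigenvalue with positive real part \cite{LR}. The equation is called
{\it critical} if $\Ham$ has purely imaginary eigenvalues. This happens, for example, in the
bounded real lemma at the optimal level.

Lin and Simoncini \cite{LS} approximate the range of $[I;X_+]$ by a subspace iteration with the
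Cayley transformations
$$
\Sym(\alpha_k)=(\Ham+\alpha_kI)^{-1}(\Ham-\bar\alpha_kI),\qquad \Re(\alpha_k)>0 .
$$
The method has a low rank implementation, and when started from zero it produces the same
iterates as the RADI method \cite{RADI}. Its convergence theorem \cite[Theorem~4.1]{LS} assumes
that $\Ham$ has no imaginary eigenvalues, that the initial space is transversal to the
antistable invariant subspace, and that no breakdown occurs. It bounds the subspace error by
\begin{equation}\label{eqn:LS}
\gamma\,\Big\|\prod_{j=1}^k(T_{22}+\alpha_jI)^{-1}(T_{22}-\bar\alpha_jI)\Big\|\,
\Big\|\prod_{j=1}^k(T_{11}-\bar\alpha_jI)^{-1}(T_{11}+\alpha_jI)\Big\| ,
\end{equation}
where $T_{11}$ and $T_{22}$ are the stable and antistable blocks of a Schur form of $\Ham$, and
$\gamma$ depends on their separation and on the initial matrix. As an eigenvalue approaches the
imaginary axis, neither norm in (\ref{eqn:LS}) stays small.

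Later analyses have gone in two directions. For varying shifts, Massoudi, Opmeer and Reis
\cite{MOR16} proved convergence from $X_0=0$, for stable $A$ and $F,G\succeq0$, under the
non-Blaschke condition
\begin{equation}\label{eqn:NB}
\sum_j\frac{\Re(\alpha_j)}{1+|\alpha_j|^2}=\infty .
\end{equation}
They extended the approach to bounded real and positive real equations in \cite{MOR17}.
Guo and Liang \cite{GL25,GL26} gave error representations for nonsymmetric and indefinite
equations, with rates that again rest on a spectral gap.

Rates in the critical case are known for a constant shift, mainly through the doubling
algorithm, which computes the iterates of index $2^j$. Huang and Lin \cite{HL} proved its linear
convergence when the imaginary Jordan blocks have even size and no breakdown occurs; see also
\cite{CCGHLX}. Kuo, Lin and Shieh \cite{KLS} described its asymptotic behavior for general Jordan
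structure, and a rank-one dominant error component was identified for $M$-matrix equations in
\cite{HHLL}. For even blocks these results correspond to an error $O(1/k)$ after $k$ steps. They
rely on the powers of a single matrix. We know of no rate for general shifts in the critical
case, and of no estimate of the best rate that remains valid as the gap closes.

Our aim is to supply both. The first main result, Theorem~\ref{th:main}, extends the theorem of
Lin and Simoncini to Hamiltonians with imaginary Jordan blocks of even size. It keeps their
transversality condition, drops the hypothesis on breakdown, and makes no sign assumption on
$F$ or $G$. For arbitrary admissible shifts it gives an expansion of the error, with upper and
lower bounds. For real shifts, a block of size $2m$ at $\imath\omega$ contributes an error whose
exact order is the reciprocal of
$$
\sum_{j\le k}\frac{2\Re(\alpha_j)}{|\alpha_j+\imath\omega|^2}
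\qquad\mbox{with its $m-1$ largest terms deleted.}
$$
The second main result, Theorem~\ref{th:unif}, is uniform over the classes of critical and nearly
critical equations in Definition~\ref{def:class}. It determines the best possible rate up to a
power of $k$, and gives explicit shifts that achieve it. This result is also new in the standard
setting of \cite{LS}, with $A$ stable, $F,G\succeq0$ and $X_0=0$, where the supremum of
(\ref{eqn:LS}) over such a class is at least one for every choice of shifts.

Several tools are borrowed. The use of orthonormal rational bases and of a projected control
problem for this iteration is due to \cite{MOR16}. The sum displayed above is, before deletion,
the angular derivative of a Blaschke product, which governs boundary values in model spaces
\cite{AC}. The Gram matrices of section~\ref{sec:interp} are the boundary Schwarz--Pick matrices
of \cite{BK}. The distribution of the shifts in section~\ref{sec:shifts} and the averaging
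argument for the lower bound come from rational approximation of functions with an endpoint
singularity \cite{Newman,Ganelius}.

We write $F\succ0$ ($F\succeq0$) for a Hermitian positive (semi)definite matrix, $\|\cdot\|$ for
the Euclidean norm and the induced matrix norm, and $\rho(\cdot)$ for the spectral radius.
Stacked blocks are written $[U;V]$. For a rational function,
$\|f\|_2^2=\frac1{2\pi}\int_\RR|f(\imath y)|^2dy$ and $\|f\|_\infty=\sup_{y\in\RR}|f(\imath y)|$.
The letters $c$ and $C$ denote positive constants that may change from line to line.

\section{The iteration and its error}\label{sec:iter}

Let $\ra_j=\Re(\alpha_j)$. We always assume $\ra_j>0$, and we call the shifts {\it admissible} if
every $\Ham+\alpha_jI$ is nonsingular. The spectrum of $\Ham$ is symmetric about the imaginary
axis, so $\Sym(\alpha_j)$ is then nonsingular too. The iteration is
$$
\cL_0=\Range([I;X_0]),\qquad \cL_k=\Sym(\alpha_k)\cL_{k-1}.
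$$
We say that $X_k$ {\it exists} if $\cL_k=\Range([I;X_k])$ for some matrix $X_k$. In the absence
of breakdown this is the iterate of \cite{LS}. The space $\cL_k$ is defined in any case. Let
$$
b_k(s)=\prod_{j=1}^k\frac{s-\bar\alpha_j}{s+\alpha_j},\qquad \varphi_k=\frac1{b_k},\qquad
e_j(s)=\frac{\sqrt{2\ra_j}}{\bar\alpha_j-s}\,\varphi_{j-1}(s).
$$
Then $\cL_k=b_k(\Ham)\cL_0$ and $\overline{b_k(-\bar s)}=\varphi_k(s)$. For $\Re(s)\le0$,
\begin{equation}\label{eqn:modulus}
|\varphi_k(s)|^2=\prod_{j=1}^k\Big(1-\frac{4\ra_j|\Re(s)|}{|s-\bar\alpha_j|^2}\Big)\le1 .
\end{equation}
We equip the spaces
$$
\cK_k=\Big\{\frac{p(s)}{\prod_{j\le k}(s+\alpha_j)}:\ p\mbox{ a polynomial of degree}<k\Big\},
\qquad \cE_k=\varphi_k\cK_k
$$
with the norm $\|\cdot\|_2$, and use the following standard facts \cite{GMR}. The functions
$e_1,\ldots,e_k$ are an orthonormal basis of $\cE_k$, so the $b_ke_j$ are one of $\cK_k$. The
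reproducing kernel of $\cK_k$ is $(1-b_k(s)\overline{b_k(z)})/(s+\bar z)$. Finally,
\begin{equation}\label{eqn:H2}
|f(s)|\le\frac{\|f\|_2}{\sqrt{2|\Re(s)|}}\qquad\mbox{if } f\in\cK_k,\ \Re(s)>0,
\quad\mbox{or}\quad f\in\cE_k,\ \Re(s)<0 .
\end{equation}

\begin{lemma}\label{lem:prod}
Let $\Ham_0=\begin{bmatrix}D&-\Sigma\\0&-D^*\end{bmatrix}$, and let the shifts be admissible for
$\Ham_0$. Put $\Phi=\varphi_k(D)$ and $W=\sum_{j\le k}e_j(D)\Sigma e_j(D)^*$. Then
\begin{equation}\label{eqn:prod}
b_k(\Ham_0)=\begin{bmatrix}\Phi^{-1}&\Phi^{-1}W\\0&\Phi^*\end{bmatrix},\qquad
DW+WD^*=\Phi\Sigma\Phi^*-\Sigma .
\end{equation}
\end{lemma}

\begin{proof}
The matrix $b_1(\Ham_0)=I-2\ra_1(\Ham_0+\alpha_1I)^{-1}$ has diagonal blocks $b_1(D)$ and
$b_1(-D^*)=\varphi_1(D)^*$. Its $(1,2)$ block is
$$
-2\ra_1(D+\alpha_1I)^{-1}\Sigma(\alpha_1I-D^*)^{-1}=b_1(D)e_1(D)\Sigma e_1(D)^* .
$$
If a matrix of the form (\ref{eqn:prod}) with data $(\Phi,W)$ is multiplied from the left by one
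with data $(\Phi',W')$, where $\Phi'$ commutes with $\Phi$, the product has data
$(\Phi'\Phi,\,W+\Phi W'\Phi^*)$. The first formula follows by induction. The second is the
$(1,2)$ block of $\Ham_0b_k(\Ham_0)=b_k(\Ham_0)\Ham_0$, multiplied by $\Phi$.
\end{proof}

If $D$ is stable and $\Sigma\succeq0$, the second formula gives
\begin{equation}\label{eqn:Winf}
W=W_\infty-\Phi W_\infty\Phi^*\preceq W_\infty,\qquad\mbox{where}\quad
DW_\infty+W_\infty D^*+\Sigma=0 .
\end{equation}
For a Hermitian solution $X_+$ of (\ref{eqn:main}) we have
\begin{equation}\label{eqn:Hplus}
\Ham_+:=\begin{bmatrix}I&0\\-X_+&I\end{bmatrix}\Ham\begin{bmatrix}I&0\\X_+&I\end{bmatrix}
=\begin{bmatrix}A_+&-F\\0&-A_+^*\end{bmatrix}.
\end{equation}
Let $E_0=X_0-X_+$ and $W_k=\sum_{j\le k}e_j(A_+)Fe_j(A_+)^*$. By Lemma~\ref{lem:prod}, $X_k$
exists if and only if $I+W_kE_0$ is nonsingular, and then
\begin{equation}\label{eqn:error}
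X_k-X_+=\varphi_k(A_+)^*E_0(I+W_kE_0)^{-1}\varphi_k(A_+).
\end{equation}
This is the analogue of a classical formula for the Riccati differential equation \cite{CWW};
related identities appear in \cite{GL25,GL26}. Near the imaginary axis $\varphi_k(A_+)$ is not
small, and convergence has to come from the growth of $W_k$.

\section{Properties of a scalar interpolation problem}\label{sec:interp}

In this section we study the quantity that measures this growth at an imaginary eigenvalue.
For $\omega\in\RR$ and $m\ge1$, let
\begin{equation}\label{eqn:eta}
\eta_k(\omega,m)=\min\big\{\|f\|_2^2:\ f\in\cK_k,\ \
f(s)=1+O((s-\imath\omega)^m)\mbox{ as }s\to\imath\omega\big\},
\end{equation}
with $\eta_k(\omega,m)=\infty$ for $k<m$. It depends on the shifts only, and it does not increase
with $k$. Let $J=\imath\omega I+N$ be the upper triangular Jordan block of order $m$, and let
$\ell$ be the last column of $I_m$. Define the $m\times m$ matrices
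$$
W=\sum_{j\le k}e_j(J)\ell\ell^*e_j(J)^*,\qquad \Gamma=\varphi_k(J)^{-1}W\varphi_k(J)^{-*}.
$$

\begin{lemma}\label{lem:gram}
Let $k\ge m$ and $\eta=\eta_k(\omega,m)$. Then $W\succ0$, $\|W^{-1}\|=\|\Gamma^{-1}\|$, and
$\eta=\ell^*W^{-1}\ell=\ell^*\Gamma^{-1}\ell$. If $\eta\le1$, then
$$
\|\Gamma^{-1}-\eta\,\ell\ell^*\|\le C\eta^2,
$$
where $C$ depends only on $m$.
\end{lemma}

\begin{proof}
The vector $f(J)\ell$ lists the first $m$ Taylor coefficients of $f$ at $\imath\omega$, in
reverse order. The map $\Lambda:f\mapsto f(J)\ell$ sends $\cK_k$ onto $\CC^m$, and
$\Gamma=\Lambda\Lambda^*$. Hence $\Gamma\succ0$ and
$$
x^*\Gamma^{-1}x=\min\{\|f\|_2^2:\ f\in\cK_k,\ f(J)\ell=x\}.
$$
The same holds for $W$ with $\cE_k$ in place of $\cK_k$. The map
$f(s)\mapsto\overline{f(-\bar s)}$ is an antilinear isometry of $\cK_k$ onto $\cE_k$. It
conjugates the Taylor coefficients at $\imath\omega$ and changes the sign of the odd ones.
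This proves the first assertions.

Let $E=\Gamma^{-1}$. By (\ref{eqn:prod}), $N\Gamma+\Gamma N^*=J\Gamma+\Gamma J^*\preceq\ell\ell^*$,
so that $N^*E+EN\preceq E\ell\ell^*E$. For $x(t)=e^{tN}\ell$, the Cauchy--Schwarz inequality gives
$$
\frac d{dt}\,x^*Ex\le|\ell^*Ex|^2\le\eta\,x^*Ex,\qquad x(0)^*Ex(0)=\eta .
$$
Thus the polynomial $E^{1/2}x(t)=\sum_{j<m}t^jE^{1/2}N^j\ell/j!$ has norm at most
$\sqrt{3\eta}$ on $[0,1/\eta]$. After rescaling to $[0,1]$, the equivalence of norms on
polynomials of degree less than $m$ yields $\|E^{1/2}N^j\ell\|\le C\eta^{j+1/2}$. The vectors
$N^j\ell$ are the columns of $I_m$. Every entry of $E$ other than $\ell^*E\ell$ is therefore
$O(\eta^2)$.
\end{proof}

To make (\ref{eqn:eta}) explicit, let
$$
w_j=\frac{2\ra_j}{|\alpha_j+\imath\omega|^2},\qquad \tau_k(\omega)=\sum_{j\le k}w_j,
$$
and let $\tau_k(\omega,m)$ be the same sum with its $m-1$ largest terms deleted. We call the
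shifts {\it nontangential at $\omega$}, with constant $K\ge1$, if each of them satisfies
\begin{equation}\label{eqn:NT}
|\alpha_j+\imath\omega|\ge1/K\qquad\mbox{or}\qquad|\alpha_j+\imath\omega|\le K\ra_j .
\end{equation}
Real shifts always have this property, with $K$ depending only on $\omega$.

\begin{proposition}\label{prop:eta}
Let $\omega\in\RR$ and $m\ge1$.
\begin{enumerate}
\item[$(i)$] $\eta_k(\omega,m)\ge1/\tau_k(\omega)$, with equality for $m=1$. Moreover,
$\eta_k(\omega,m)\to0$ if and only if $\tau_k(\omega)\to\infty$.
\item[$(ii)$] If $\max_{j\le k}|\alpha_j+\imath\omega|^{-1}=o(\tau_k(\omega))$ as $k\to\infty$,
then $\tau_k(\omega)\,\eta_k(\omega,m)\to m^2$.
\item[$(iii)$] If (\ref{eqn:NT}) holds and $\tau_k(\omega,m)\ge m$, then
$$
\frac c{\tau_k(\omega,m)}\le\eta_k(\omega,m)\le\frac C{\tau_k(\omega,m)},
$$
where $c$ and $C$ depend only on $K$ and $m$.
\end{enumerate}
\end{proposition}

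\begin{proof}
Replacing $\alpha_j$ by $\alpha_j+\imath\omega$, we may assume $\omega=0$. We shall use
\begin{equation}\label{eqn:factor}
\frac{s-\bar\alpha_j}{s+\alpha_j}=-\frac{\bar\alpha_j}{\alpha_j}
\Big(1-\frac{w_js}{1+s/\alpha_j}\Big),\qquad
\frac{s+\alpha_j}{s-\bar\alpha_j}=-\frac{\alpha_j}{\bar\alpha_j}
\Big(1+\frac{w_js}{1-s/\bar\alpha_j}\Big).
\end{equation}
For a nonempty index set $\cI$, let $b_\cI$ and $\tau_\cI$ be the product $b_k$ and the sum
$\tau_k$ restricted to $j\in\cI$, and let
$$
f_\cI(s)=\frac{1-b_\cI(s)/b_\cI(0)}{\tau_\cI\,s}.
$$
This is the reproducing kernel at $0$ for these shifts, divided by its value $\tau_\cI$ at $0$.
Hence $f_\cI(0)=1$ and $\|f_\cI\|_2^2=1/\tau_\cI$, and this norm is minimal among the functions
of that space with value $1$ at $0$. For disjoint sets $\cI_1,\ldots,\cI_m\subseteq\{1,\ldots,k\}$,
the function $f=1-\prod_l(1-f_{\cI_l})$ is feasible in (\ref{eqn:eta}). Telescoping gives
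\begin{equation}\label{eqn:tele}
\|f\|_2\le\sum_{l=1}^m\|f_{\cI_l}\|_2\prod_{i<l}\|1-f_{\cI_i}\|_\infty .
\end{equation}

$(i)$ The inequality and the case $m=1$ follow from the minimality of $f_{\{1,\ldots,k\}}$.
If $\tau_k\to\infty$, we can choose the finite sets $\cI_1,\cI_2,\ldots$ one after the other so
that each term in (\ref{eqn:tele}) is as small as we wish.

$(ii)$ Since $w_j\le2/|\alpha_j|$, we have $\max_{j\le k}w_j=o(\tau_k)$. By (\ref{eqn:factor}),
uniformly for $|z|\le1$ and $j\le k$,
$$
e_j(z/\tau_k)=\xi_j\sqrt{w_j}\,\big(e^{z\tau_{j-1}/\tau_k}+o(1)\big),\qquad|\xi_j|=1 .
$$
Cauchy's estimates and convergence of Riemann sums show that the Gram matrix of the first $m$
Taylor coefficients with respect to $z$ is $\tau_k(H+o(1))$, where
$$
H_{pq}=\int_0^1\frac{t^{p+q}}{p!\,q!}\,dt,\qquad 0\le p,q<m .
$$
The interpolation condition is unchanged by this scaling, so Lemma~\ref{lem:gram} gives
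$\tau_k\eta_k\to(H^{-1})_{00}$. This is the first entry of the inverse Hilbert matrix of order
$m$, which is $m^2$.

$(iii)$ Put $\tau=\tau_k(0,m)$. Sort the $w_j$ in decreasing order and deal the indices
cyclically into $m$ sets. Each set has $\tau_\cI\ge\tau/m\ge1$. For real $y$ with $|y|\le1/(2K)$,
either alternative in (\ref{eqn:NT}) gives $|\imath y+\alpha_j|\ge|\alpha_j|/(2K)$. Hence
$$
|b_\cI'(\imath y)|=\sum_{j\in\cI}\frac{2\ra_j}{|\imath y+\alpha_j|^2}\le4K^2\tau_\cI ,
$$
and $|f_\cI(\imath y)|\le4K^2$. For $|y|>1/(2K)$ the definition of $f_\cI$ gives
$|f_\cI(\imath y)|\le4K$. The upper bound now follows from (\ref{eqn:tele}).

For the lower bound, let $\varrho=1/(2K\tau)$ and $\cI=\{j\le k:|\alpha_j|<2\varrho\}$. For
$j\in\cI$ the second alternative in (\ref{eqn:NT}) holds, so $w_j\ge2/(K|\alpha_j|)>\tau$.
Such a term must be among the deleted ones, and so $\nu:=|\cI|\le m-1$. Let $f$ be feasible in
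(\ref{eqn:eta}) and $q(s)=\prod_{j\in\cI}(s+\alpha_j)$. Then $qf$ is analytic for $|s|<2\varrho$
and $qf=q+O(s^m)$. Its Taylor coefficient of order $\nu$ is therefore $1$.

On $|s|=\varrho$ we have $|q|\le(3\varrho)^\nu$. For $j\notin\cI$, the $j$th factor of $b_k$ has
modulus at most $\min\{3,1+2\varrho w_j\}$ there, by (\ref{eqn:factor}). Using the bound $3$ for
the deleted terms, we get $|qb_k|\le3^{m-1}e^{2\varrho\tau}\varrho^\nu\le C\varrho^\nu$. Apply
(\ref{eqn:H2}) to $f$ on the right half of the circle and to $\varphi_kf$ on the left half.
Cauchy's formula for the coefficient gives
$$
1\le C\|f\|_2\,\varrho^{-1/2}\int_0^{2\pi}|\cos t|^{-1/2}dt .
$$
Thus $\|f\|_2^2\ge c\varrho$.
\end{proof}

\section{Convergence for a fixed equation}\label{sec:conv}

Suppose that the Jordan blocks of $\Ham$ for imaginary eigenvalues have sizes
$2m_1,\ldots,2m_r$ and eigenvalues $\imath\omega_1,\ldots,\imath\omega_r$. Repetitions and $r=0$
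are allowed. Let $\cV_s$ and $\cV_u$ be the stable and antistable invariant subspaces of $\Ham$.
Let $\cV_c$ be spanned by the first halves of the $r$ Jordan chains. It does not depend on the
chains, being the sum of the spaces
$\ker(\Ham-\imath\omega_iI)^j\cap\Range(\Ham-\imath\omega_iI)^j$. Put
$$
\cL_+=\cV_s\oplus\cV_c,\qquad\cL_-=\cV_u\oplus\cV_c .
$$
Our hypothesis is the following.
\begin{enumerate}
\item[(A)] All Jordan blocks of $\Ham$ for imaginary eigenvalues have even size, and
$\cL_+=\Range([I;X_+])$ for a Hermitian matrix $X_+$.
\end{enumerate}
For $r=0$ this says that the stabilizing solution exists. The hypothesis also holds, with $X_+$
the maximal solution, whenever $F\succeq0$, $(A,F)$ is stabilizable and (\ref{eqn:main}) has a
Hermitian solution \cite[Chapters 7 and 9]{LR}.

Let $A_s$ represent the restriction of $A_+$ to its stable invariant subspace in an orthonormal
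basis, and put
$$
\delta_k=\|\varphi_k(A_s)\|^2,\qquad\eta_k=\max_{i\le r}\eta_k(\omega_i,m_i).
$$
Either quantity is zero if the corresponding eigenvalues are absent. The next theorem is proved
in the appendix.

\begin{theorem}\label{th:main}
Assume {\rm(A)}. There are linearly independent rank-one matrices $Y_1,\ldots,Y_r$, depending only
on $\Ham$, with the following property. Let $X_0\in\CC^{n\times n}$ satisfy
$\cL_0\cap\cL_-=\{0\}$. Then there are $c,C>0$, depending only on $\Ham$ and $X_0$, such that for
every $k$ and all admissible shifts with $\delta_k+\eta_k\le c$, the matrix $X_k$ exists and
\begin{eqnarray}
&&\Big\|X_k-X_+-\sum_{i=1}^r\eta_k(\omega_i,m_i)\,Y_i\Big\|\le C(\delta_k+\eta_k^2),
\label{eqn:expansion}\\
&&c\,\eta_k\le\|X_k-X_+\|\le C(\delta_k+\eta_k).\label{eqn:twosided}
\end{eqnarray}
If $\imath\omega_i$ has a single Jordan block, then $Y_i=yy^*/(y^*Fy)$, where $y\ne0$ satisfies
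$y^*A_+=\imath\omega_iy^*$.
\end{theorem}

For $r=0$, the condition $\cL_0\cap\cL_-=\{0\}$ is the transversality hypothesis of
\cite[Theorem~4.1]{LS}. In that case $T_{11}$ and $T_{22}$ are similar to $A_+$ and $-A_+^*$, so
the upper bound in (\ref{eqn:twosided}) is (\ref{eqn:LS}) up to the constant. For $r>0$, the
leading term in (\ref{eqn:expansion}) does not depend on $X_0$. By Proposition~\ref{prop:eta}, its
coefficients are asymptotic to $m_i^2/\tau_k(\omega_i)$ if the shifts stay in a compact subset of
the open right half-plane. For nontangential shifts they have exact order
$1/\tau_k(\omega_i,m_i)$.

The proof uses a normal form that we also need below. Let $J_i$ be the Jordan block of order
$m_i$ for $\imath\omega_i$, and let $\ell_i$ be the last column of $I_{m_i}$. The matrix
$[J_i,-\ell_i\ell_i^*;\,0,-J_i^*]$ has a single Jordan chain. It consists of the first $m_i$ unit
vectors, followed up to sign by the remaining ones in reverse order. By (\ref{eqn:Hplus}), the
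restrictions of $\Ham$ to $\cV_s$ and $\cV_u$ are similar to $A_s$ and $-A_s^*$. Hence there is a
nonsingular $\mathcal T$ with
\begin{equation}\label{eqn:normal}
\mathcal T^{-1}\Ham\mathcal T=\begin{bmatrix}D&-\Sigma\\0&-D^*\end{bmatrix},\qquad
\begin{aligned}
D&=\blkdiag(A_s,J_1,\ldots,J_r),\\
\Sigma&=\blkdiag(0,\ell_1\ell_1^*,\ldots,\ell_r\ell_r^*).
\end{aligned}
\end{equation}
Split the new coordinates as $[x_s;x_c;y_s;y_c]$, where $s$ refers to the block $A_s$ and $c$ to
the Jordan blocks. Then $\cL_+$ is given by $y_s=0$, $y_c=0$, and $\cL_-$ by $x_s=0$, $y_c=0$.

We next characterize the convergent shift sequences, and show that evenness cannot be dropped.

\begin{proposition}\label{prop:iff}
Let $\alpha_1,\alpha_2,\ldots$ be admissible.
\begin{enumerate}
\item[$(i)$] Assume {\rm(A)}. If
\begin{equation}\label{eqn:cond}
\sum_j\frac{\ra_j}{|\lambda-\bar\alpha_j|^2}=\infty\qquad\mbox{for every eigenvalue $\lambda$ of }A_+,
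\end{equation}
then $X_k$ exists for large $k$ and tends to $X_+$, for every $X_0$ with $\cL_0\cap\cL_-=\{0\}$.
Conversely, convergence to $X_+$ for all $X_0$ near $X_+$ implies (\ref{eqn:cond}).
\item[$(ii)$] If $\Ham$ has a Jordan block of odd size for an imaginary eigenvalue, then there is
no nonempty open set of matrices $X_0\in\CC^{n\times n}$ for which the spaces $\cL_k$ converge to
a common limit.
\end{enumerate}
\end{proposition}

\begin{proof}
$(i)$ For $\Re(\lambda)<0$, divergence in (\ref{eqn:cond}) is equivalent to (\ref{eqn:NB}). By
(\ref{eqn:modulus}) it then gives $\varphi_k\to0$ locally uniformly in the open left half-plane,
so $\delta_k\to0$. For $\lambda=\imath\omega$ it says that $\tau_k(\omega)\to\infty$. Convergence
follows from Proposition~\ref{prop:eta}$(i)$ and Theorem~\ref{th:main}.

For the converse, take $\cL_0=\mathcal T\,\Range([I;\epsilon I])$ with $\epsilon>0$ small.
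Lemma~\ref{lem:prod} gives $\cL_k=\mathcal T\,\Range([I;E])$ with
$E=\Phi^*(\epsilon^{-1}I+W)^{-1}\Phi\succ0$. If $v^*D=\lambda v^*$ and $\|v\|=1$, then
$$
v^*E^{-1}v=|\varphi_k(\lambda)|^{-2}\Big(\epsilon^{-1}+v^*\Sigma v\sum_{j\le k}|e_j(\lambda)|^2\Big).
$$
Suppose that the series in (\ref{eqn:cond}) converges at $\lambda$. Then $\sum_j|e_j(\lambda)|^2$
is finite. By admissibility no factor in (\ref{eqn:modulus}) vanishes, so $|\varphi_k(\lambda)|$
has a positive limit. Thus $v^*E^{-1}v$ is bounded, and $E$ does not tend to zero.

$(ii)$ If $L^*P+PL=0$ with $P$ unitary, then $b_k(L)^*Pb_k(L)=P$, so the singular values of
$b_k(L)$ are invariant under inversion. This applies to $L=\Ham$. It also applies to an imaginary
Jordan block, with $P$ antidiagonal with alternating entries $\pm1$. For a block of odd size,
one singular value must be $1$. Hence $b_k(\Ham)$ has a singular value in $[1/C,C]$, where $C$ is
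the condition number of a Jordan basis. Its singular values $\sigma_1\ge\cdots\ge\sigma_{2n}$
therefore satisfy $\sigma_{n+1}/\sigma_n=\sigma_n^{-2}\ge C^{-2}$.

Write $b_k(\Ham)=U_k\,{\rm diag}(\sigma_j)V_k^*$. Pass to a subsequence along which $U_k\to U$,
$V_k\to V$ and $\sigma_{n+i}/\sigma_j\to t_{ij}$ for $i,j\le n$. Then $t_{1n}>0$. The spaces
$\cL_0=V\,\Range([I;Z])$ form an open dense set, and for them $\cL_k$ tends to
$U\,\Range([I;(t_{ij}Z_{ij})])$ along the subsequence. This limit changes with $Z_{1n}$.
\end{proof}

Under a sign condition, both terms of the upper bound in (\ref{eqn:twosided}) are attained.

\begin{corollary}\label{cor:two}
Assume {\rm(A)}, $F\succeq0$ and $X_0\succ X_+$. For admissible shifts every $X_k$ exists, and
whenever $\delta_k+\eta_k\le c$,
$$
c(\delta_k+\eta_k)\le\|X_k-X_+\|\le C(\delta_k+\eta_k),
$$
with $c,C$ depending only on $\Ham$ and $X_0$. For real shifts the same statement holds with
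$\max_i1/\tau_k(\omega_i,m_i)$ in place of $\eta_k$.
\end{corollary}

\begin{proof}
Existence follows from (\ref{eqn:error}), since $E_0^{-1}+W_k\succ0$. To check transversality,
work in the coordinates of (\ref{eqn:Hplus}). Let $[x;E_0x]\in\cL_-$ and
$[x(t);y(t)]=e^{t\Ham_+}[x;E_0x]$. Vectors in $\cV_c$ have zero second block. So as $t\to-\infty$,
$y(t)$ decays exponentially while $x(t)$ grows at most polynomially. Since
$\frac d{dt}\,y^*x=-y^*Fy\le0$, we get $x^*E_0x\le0$, and so $x=0$. Theorem~\ref{th:main} applies.

It remains to bound the error from below by $c\delta_k$. Let the orthonormal columns of $Q$ span
the stable invariant subspace of $A_+^*$. Then $Q^*A_+=\widetilde AQ^*$ with $\widetilde A$ similar
to $A_s$, and $Q^*W_kQ$ is bounded by (\ref{eqn:Winf}) applied to $(\widetilde A,Q^*FQ)$.
Evaluate the quadratic form of
$(X_k-X_+)^{-1}=\varphi_k(A_+)^{-1}(E_0^{-1}+W_k)\varphi_k(A_+)^{-*}$ at $\varphi_k(A_+)^*Qv$.
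This gives
$$
\|\varphi_k(\widetilde A)^*v\|^2\le C\|X_k-X_+\|\,\|v\|^2\qquad\mbox{for all }v,
$$
as required. The last assertion is Proposition~\ref{prop:eta}$(iii)$.
\end{proof}

\begin{example}{\rm
Let $(A,B_0,C_0)$ be a stable minimal system of $H^\infty$ norm one. Up to the sign of the
unknown, its bounded real equation is (\ref{eqn:main}) with $F=B_0B_0^*$ and $G=-C_0^*C_0$. Here
$X_+\prec0$, so Corollary~\ref{cor:two} covers $X_0=0$. Suppose that the only imaginary
eigenvalue of $\Ham$ is $0$, with one block of size $2m$, and that the shifts below are
admissible. For $\alpha_j\equiv1$ we get $k(X_k-X_+)\to m^2Y_1/2$. For $\alpha_{2j-1}=1$ and
$\alpha_{2j}=2^{-j}$, the sum $\tau_k(0,m)$ has order $2^{k/2}$ and $\delta_k$ decays
geometrically, so the iteration converges geometrically. In contrast, replacing $m-1$ of the
constant shifts by arbitrarily small ones leaves the error of order $1/k$.
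}\end{example}

\section{Shift selection for nearly critical equations}\label{sec:shifts}

The constants in Theorem~\ref{th:main} belong to one equation. In this section we look for
shifts and bounds that work for a whole class, in which eigenvalues may reach the axis and
coalesce. For $0\le\theta\le\pi/2$, let
$$
\Sec_\theta=\{-\varrho e^{\imath t}:\ 0\le\varrho\le1,\ |t|\le\theta\}.
$$
The unit radius is a matter of scaling.

\begin{definition}\label{def:class}
Let $d\ge1$ and $M\ge2$. The class $\mathcal P(\theta,d,M)$ consists of the equations
(\ref{eqn:main}) of any order, with a Hermitian solution $X_+$ and a Hermitian initial matrix
$X_0$, that satisfy the following conditions.
\begin{enumerate}
\item[{\rm(P1)}] $F=BB^*$, $A_+=T\,\blkdiag(A_1,A_2)T^{-1}$ and $T^{-1}B=[B_1;B_2]$, with
$\|B\|,\|T\|,\|T^{-1}\|\le M$. Either block may be absent.
\item[{\rm(P2)}] $A_1$ has order at most $d$ and its eigenvalues lie in $\Sec_\theta$. The matrix
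$[B_1,A_1B_1,\ldots,A_1^{d-1}B_1]$ has a right inverse of norm at most $M$.
\item[{\rm(P3)}] The field of values of $A_2$ lies in $\Sec_\theta\cap\{z:\Re(z)\le-1/M\}$.
\item[{\rm(P4)}] $\|X_0-X_+\|\le M$, and one of the following holds:
\begin{enumerate}
\item[{\rm(a)}] $X_0\succeq X_+$;
\item[{\rm(b)}] $X_0=0$, $A$ is stable, $G\succeq0$ and $\rho(X_+Z_+)\le M-1$, where $Z_+$ is the
stabilizing solution of $AZ+ZA^*-ZGZ+F=0$.
\end{enumerate}
\end{enumerate}
\end{definition}

Nothing is assumed on the distance of the eigenvalues of $A_1$ from the axis, on its Jordan
structure, or on its eigenvectors. Case (b) is the standard setting of \cite{LS}. Case (a)
includes bounded real equations started from zero. Define the optimal worst case error
$$
\mathcal M_k=\inf_{\alpha_1,\ldots,\alpha_k}\ \sup\ \|X_k-X_+\|,
$$
where the infimum is over complex shifts with positive real part, and the supremum is over the
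members of $\mathcal P(\theta,d,M)$ for which these shifts are admissible.

\begin{theorem}\label{th:unif}
For members of $\mathcal P(\theta,d,M)$ and admissible shifts, every $X_k$ exists. There are $C$
and $k_0$, depending only on $\theta$, $d$ and $M$, such that the following bounds hold for
$k\ge k_0$.
\begin{enumerate}
\item[$(i)$] If $\theta<\pi/2$ and $\kappa=\sqrt{2\pi(\pi-2\theta)}$, then
$$
\frac{\cos\theta}2\,e^{-\kappa\sqrt k}\le\mathcal M_k\le Ck^{4d+7}e^{-\kappa\sqrt k}.
$$
\item[$(ii)$] If $\theta=\pi/2$, then $\ e^{-2\pi}/(4k)\le\mathcal M_k\le C/k$.
\end{enumerate}
The upper bounds are achieved by real shifts that depend only on $k$, $\theta$ and $d$; in
$(ii)$ one can take $\alpha_j\equiv1$. The lower bounds hold already within case {\rm(b)}.
\end{theorem}

The proof takes up the rest of the section.

\subsection{Reduction to interpolation}
Let $\chi(s)=\prod_l(s-\lambda_l)$ be the characteristic polynomial of $A_1$. We write
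$u\equiv h$ if $u-h$ vanishes at the zeros of $\chi$, counted with multiplicity.

\begin{lemma}\label{lem:reduce}
For a member of $\mathcal P(\theta,d,M)$ and admissible shifts, $X_k$ exists. If
$u_0,\ldots,u_{d-1}\in\cE_k$ satisfy $u_j\equiv s^j\varphi_k$, then
$$
\|X_k-X_+\|\le C\Big(\max_j\|u_j\|_2^2+
\max_{z\in\Sec_\theta,\ \Re(z)\le-1/M}|\varphi_k(z)|^2\Big),
$$
where $C$ depends only on $d$ and $M$.
\end{lemma}

\begin{proof}
Write $W_k=RR^*$ with $R=[e_1(A_+)B,\ldots,e_k(A_+)B]$. Let $\Delta=0$ in case (a) and
$\Delta=X_+$ in case (b). We claim that
\begin{equation}\label{eqn:Delta}
E_0\succeq-\Delta,\qquad0\preceq\Delta\preceq MI,\qquad\|R^*\Delta R\|\le1-1/M .
\end{equation}
Only case (b) needs an argument. There $\Ham$ has no imaginary eigenvalues, so $A_+$ is stable
and $X_+\succeq0$. Let $W_\infty$ be as in (\ref{eqn:Winf}) for $(A_+,F)$. The antistable
subspaces of $\Ham$ and $\Ham_+$ are the ranges of $[-Z_+;I]$ and $[-W_\infty;I]$. By
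(\ref{eqn:Hplus}), $W_\infty=Z_+(I+X_+Z_+)^{-1}$. Therefore
$$
\|R^*X_+R\|=\rho(W_kX_+)\le\rho(W_\infty X_+)=\frac{\rho(X_+Z_+)}{1+\rho(X_+Z_+)}\le1-\frac1M .
$$

By (\ref{eqn:Delta}), $I+R^*E_0R\succ0$, so $X_k$ exists. Let $\|x\|=1$ and $z=\varphi_k(A_+)x$.
Formula (\ref{eqn:error}) and completion of the square give
$$
x^*(X_k-X_+)x=\min_v\big\{\|v\|^2+(z-Rv)^*E_0(z-Rv)\big\}.
$$
Fix any $v_0$ and put $z_0=z-Rv_0$. The minimum is at most $\|v_0\|^2+M\|z_0\|^2$. With
$a=\|v_0\|+\sqrt M\|z_0\|$, (\ref{eqn:Delta}) gives
$\|\Delta^{1/2}(z-Rv)\|\le a+\sqrt{1-1/M}\,\|v\|$. So the minimum is at least
$\min_t\{t^2-(a+\sqrt{1-1/M}\,t)^2\}=-Ma^2$. In all,
\begin{equation}\label{eqn:var}
|x^*(X_k-X_+)x|\le M^2(\|v_0\|+\|z_0\|)^2 .
\end{equation}

Let $T^{-1}x=[x_1;x_2]$. By (P2), $x_1=\sum_{j<d}A_1^jB_1g_j$ with $\|g_j\|\le M^2$. Expanding the
$u_j$ in the basis $e_1,\ldots,e_k$, we find $v_0$ with
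$$
Rv_0=\sum_ju_j(A_+)Bg_j,\qquad\|v_0\|\le M^2\sum_j\|u_j\|_2 .
$$
Since $u_j(A_1)=A_1^j\varphi_k(A_1)$, we have
$T^{-1}z_0=[0;\ \varphi_k(A_2)x_2-\sum_ju_j(A_2)B_2g_j]$. By the theorem of Crouzeix and Palencia
\cite{CP}, $\|h(A_2)\|\le(1+\sqrt2)\max|h|$ for $h$ analytic near the field of values of $A_2$,
the maximum being taken over that set. On it, $|u_j|\le\sqrt{M/2}\,\|u_j\|_2$ by (\ref{eqn:H2})
and (P3). As $X_k-X_+$ is Hermitian, the result follows from (\ref{eqn:var}).
\end{proof}

\subsection{The upper bounds}
For $|t|<\pi/2$ and $\alpha=|\alpha|e^{\imath\psi}$ with $|\psi|<\pi/2$, we have
\begin{equation}\label{eqn:int}
\int_\RR\log\Big|\frac{z-\bar\alpha}{z+\alpha}\Big|\,dx=\frac{\pi^2}2-\pi|t-\psi|-2t\psi,
\qquad z=-e^{-x+\imath t}.
\end{equation}
Indeed, the integrand is even about $x=-\log|\alpha|$. Expanding the logarithms on one side gives
$2\sum_{j\ge1}j^{-2}[\cos j(t-\psi)-\cos j(\pi-t-\psi)]$. This is summed by the identity
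$\sum_jj^{-2}\cos jy=\pi^2/6-\pi|y|/2+y^2/4$, valid for $|y|\le2\pi$.

\smallskip
{\it The shifts for $\theta<\pi/2$.} Let $k$ be large and put
$$
\vartheta=\theta+\frac1k,\qquad\beta=\pi\Big(\frac\pi2-\vartheta\Big),\qquad
L=\kappa\sqrt k-2\log k,\qquad\epsilon=e^{-L}.
$$
The first family of shifts is
\begin{equation}\label{eqn:shifts}
\alpha_j=e^{-y_j},\qquad y_j=L-\sqrt{(L+\log k)^2-4\beta j},\qquad
1\le j\le\frac{(L+\log k)^2}{4\beta}.
\end{equation}
The second family consists of $d$ copies of each number $2^{-i}$ in $[\epsilon,1]$. Since
$4\beta=\kappa^2-4\pi/k$, the first family has $k-(2/\kappa+o(1))\sqrt k\log k$ members. The second
has $O(\sqrt k)$. For large $k$ the total is at most $k$, and we set the remaining shifts equal
to $1$. All shifts are at least $\epsilon$.

\smallskip
{\it A weighted bound for $\varphi_k$.} Let
$$
\Omega=\{z:|z|<\epsilon/(2k)\}\cup\{-\varrho e^{\imath t}:\ 0<\varrho<2,\ |t|<\vartheta\}.
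$$
This domain contains $\Sec_\theta$, and $\varphi_k$ is analytic on its closure. We claim that
\begin{equation}\label{eqn:weighted}
|z|\,|\varphi_k(z)|^2\le Ck^4\epsilon\qquad\mbox{on }\overline\Omega .
\end{equation}
On the disk, $|\varphi_k|\le((2k+1)/(2k-1))^k\le3$, which suffices. On the sector, write
$z=-e^{-x+\imath t}$ with $x\ge-\log2$ and $|t|\le\vartheta$. Keeping only the first family,
$$
-\log|\varphi_k(z)|\ge\sum_jg(x-y_j),\qquad
g(y)=\frac12\log\frac{\cosh y+\cos\vartheta}{\cosh y-\cos\vartheta}.
$$
The function $g$ is positive and even, decreases for $y>0$, and is $O(e^{-|y|})$ for $|y|\ge1$.
Also $g(0)=\log\cot(\vartheta/2)\le\log(2k)$, and $\int_\RR g=\beta$ by (\ref{eqn:int}).

By (\ref{eqn:shifts}), the counting function of the $y_j$ differs by at most one from the
distribution function of the density $(L-y)/(2\beta)$ on $[-\log k,L]$. The total variation of
$g$ is $2g(0)$, so integration by parts gives
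$$
\sum_jg(x-y_j)\ge\int_{-\log k}^Lg(x-y)\frac{L-y}{2\beta}\,dy-2\log(2k).
$$
The same integral over $\RR$ equals $(L-x)/2$, because $g$ is even. Its part over $y>L$ is
negative, and its part over $y<-\log k$ is $O(L/k)$. Hence
$-2\log|\varphi_k(z)|\ge L-x-4\log(2k)-C$, which is (\ref{eqn:weighted}).

\smallskip
{\it The interpolants.} For each zero $\lambda_l$ of $\chi$, choose a shift $\gamma_l$ of the second
family with $\max(|\lambda_l|,\epsilon)\le\gamma_l<2\max(|\lambda_l|,\epsilon)$. This choice enters
only the proof. Let $\zeta_l(s)=(s-\lambda_l)/(s-\gamma_l)$ and $\zeta=\prod_l\zeta_l$, and define
$$
u_j(s)=\frac1{2\pi\imath}\int_{\partial\Omega}z^j\varphi_k(z)\,
\frac{\zeta(z)-\zeta(s)}{\zeta(z)(z-s)}\,dz .
$$
For $s\in\Omega$, Cauchy's formula shows that $u_j(s)-s^j\varphi_k(s)$ is $\zeta(s)$ times an
analytic function. So $u_j\equiv s^j\varphi_k$. Telescoping gives
\begin{equation}\label{eqn:kernel}
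\frac{\zeta(z)-\zeta(s)}{\zeta(z)(z-s)}
=\sum_l\frac{\lambda_l-\gamma_l}{(z-\lambda_l)(s-\gamma_l)}\prod_{i<l}\frac{\zeta_i(s)}{\zeta_i(z)} .
\end{equation}
Each dyadic shift is available $d$ times, so this function of $s$ lies in $\cE_k$. Hence so does
$u_j$.

Let $z\in\partial\Omega$. Either $|z|=2$ or $|\arg(-z)|\ge\theta+1/k$, and in both cases
$|z-\lambda_l|\ge c(|z|+|\lambda_l|)/k$. Since $\epsilon\le2k|z|$, we also have
$|z|+\gamma_l\le5k(|z|+|\lambda_l|)$. Therefore
$$
|z-\lambda_l|\ge c(|z|+\gamma_l)/k^2,\qquad|\zeta_l(z)|^{-1}\le Ck^2 .
$$
Moreover $\|\zeta_l\|_\infty\le\sqrt2$, $|\lambda_l-\gamma_l|\le2\gamma_l$, and
$\|(s-\gamma_l)^{-1}\|_2=(2\gamma_l)^{-1/2}$. So the $l$th term of (\ref{eqn:kernel}) has norm at
most $Ck^{2d}\sqrt{\gamma_l}/(|z|+\gamma_l)\le Ck^{2d}|z|^{-1/2}$. By (\ref{eqn:weighted}),
$$
\|u_j\|_2\le Ck^{2d+2}\sqrt\epsilon\int_{\partial\Omega}\frac{|dz|}{|z|}\le Ck^{2d+5/2}\sqrt\epsilon .
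$$
Estimate (\ref{eqn:weighted}) also gives $|\varphi_k(z)|^2\le CMk^4\epsilon$ for $z\in\Sec_\theta$
with $\Re(z)\le-1/M$. As $\epsilon=k^2e^{-\kappa\sqrt k}$, Lemma~\ref{lem:reduce} yields the upper
bound in Theorem~\ref{th:unif}$(i)$.

\smallskip
{\it The case $\theta=\pi/2$.} Take $\alpha_j\equiv1$ and $q=\lfloor k/d\rfloor-1\ge1$. By
admissibility $\lambda_l\ne-1$. Put
$$
f_l(s)=\frac{\lambda_l+1}{q\,(s+1)}\sum_{i=0}^{q-1}\Big(\frac{b_1(s)}{b_1(\lambda_l)}\Big)^i,
\qquad f=1-\prod_l(1-f_l).
$$
Then $f_l(\lambda_l)=1$, so $f\equiv1$. We have $|b_1(\lambda_l)|\ge1$ and $|\lambda_l+1|\le2$, and
the functions $\sqrt2\,b_1^i/(s+1)$ are orthonormal. Hence $\|f_l\|_\infty\le2$ and
$\|f_l\|_2^2\le2/q$. As in (\ref{eqn:tele}), $\|f\|_2\le3^d\sqrt{2/q}$.

Let $p_j$ be the remainder of $s^j(s+1)^d$ on division by $\chi$. Its coefficients are bounded in
terms of $d$, because $|\lambda_l|\le1$. The function $u_j=\varphi_kfp_j/(s+1)^d$ lies in $\cE_k$,
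since $dq+d\le k$. It satisfies $u_j\equiv s^j\varphi_k$ and $\|u_j\|_2^2\le C/k$. By
(\ref{eqn:modulus}), $|\varphi_k(z)|^2\le(1-1/M)^k$ for $|z|\le1$ and $\Re(z)\le-1/M$.
Lemma~\ref{lem:reduce} gives the upper bound in Theorem~\ref{th:unif}$(ii)$.

\subsection{The lower bounds}
For $\lambda\in\Sec_\theta$ with $a=-\Re(\lambda)>0$, consider the scalar data
\begin{equation}\label{eqn:scalar}
A=\lambda+a/2,\qquad F=1,\qquad G=3a^2/4,\qquad X_0=0 .
\end{equation}
Here $X_+=a/2$, $A_+=\lambda$ and $X_+Z_+=1/3$, so the data belong to case (b) of the class.
The shifts are admissible if $\varphi_k(\lambda)\ne0$. Since $0\le W_k\le1/(2a)$, formula
(\ref{eqn:error}) then gives
\begin{equation}\label{eqn:low}
|X_k-X_+|\ge\frac a2\,|\varphi_k(\lambda)|^2 .
\end{equation}

Let $\theta<\pi/2$, and let the shifts be arbitrary. The integrand in (\ref{eqn:int}) is
nonnegative. The mean of the right-hand side over $t=\pm\theta$ is
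$\pi^2/2-\pi\max(\theta,|\psi|)$, which is at most $\kappa^2/4$. Put $L_0=\kappa\sqrt k$. The mean
of $-\log(|\lambda|\,|\varphi_k(\lambda)|^2)$ over $\lambda=-e^{-x\pm\imath\theta}$,
$0\le x\le L_0$, is therefore at most
$$
\frac{L_0}2+\frac{k\kappa^2}{2L_0}=L_0 .
$$
At one of these points $|\lambda|\,|\varphi_k(\lambda)|^2\ge e^{-L_0}$. Since
$a=|\lambda|\cos\theta$, (\ref{eqn:low}) gives the lower bound in $(i)$.

Let $\theta=\pi/2$, and take $\lambda=-a+\imath y$ with $a=1/(2k)$. For each shift,
$$
\int_\RR\log\Big|\frac{\lambda-\bar\alpha_j}{\lambda+\alpha_j}\Big|\,dy=2\pi\min(a,\ra_j)\le2\pi a .
$$
So the mean of $-\log|\varphi_k(\lambda)|^2$ over $|y|\le1/2$ is at most $2\pi$, and
(\ref{eqn:low}) gives the lower bound in $(ii)$. This completes the proof of
Theorem~\ref{th:unif}.

\begin{remark}{\rm
For the data (\ref{eqn:scalar}), the bound (\ref{eqn:LS}) equals $\gamma|\varphi_k(\lambda)|^2$, and
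the constant of \cite{LS} satisfies $\gamma\ge1$ when $X_0=0$. For any fixed shifts,
$|\varphi_k(\lambda)|\to1$ as $\lambda\to0$. Thus (\ref{eqn:LS}) gives no uniform decay on
$\mathcal P(\theta,d,M)$.
}\end{remark}

\section{Conclusions}
The Cayley subspace iteration does not need a spectral gap. For a fixed equation satisfying (A)
and a transversal initial matrix, each imaginary Jordan block contributes a rank-one term to the
error, and the size of this term is the value of a scalar interpolation problem. On the classes
of Definition~\ref{def:class}, shifts clustered at the origin give root-exponential convergence
with the optimal exponent if $\theta<\pi/2$. If $\theta=\pi/2$, no choice of shifts improves on
the order $1/k$ of a constant shift.

Two questions remain open. For general tangential shifts and $m\ge2$ we have the exact formula of
Lemma~\ref{lem:gram}, but no estimate as simple as Proposition~\ref{prop:eta}$(iii)$. We also do
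not know whether a power of $k$ is needed in Theorem~\ref{th:unif}$(i)$. All our statements refer
to exact arithmetic.

\section*{Appendix}
We give the proof of Theorem~\ref{th:main}, working in the coordinates of (\ref{eqn:normal}).
Implied constants depend only on $\Ham$ and $X_0$.

The projection $[x_s;x_c;y_s;y_c]\mapsto[x_s;y_c]$ has kernel $\cL_-$. By transversality it is
bijective on $\cL_0$. Hence $\mathcal T^{-1}\cL_0=\Range([U;V])$ with
$$
U=\begin{bmatrix}I&0\\K_{21}&K_{22}\end{bmatrix},\qquad
V=\begin{bmatrix}K_{11}&K_{12}\\0&I\end{bmatrix},
$$
where the $K_{ij}$ do not depend on the shifts. In Lemma~\ref{lem:prod} we have
$\Phi=\blkdiag(\Phi_s,\Phi_c)$ and $W=\blkdiag(0,W_c)$, with $\|\Phi_s\|^2=\delta_k$. The matrices
$W_c$ and $\Gamma_c=\Phi_c^{-1}W_c\Phi_c^{-*}$ are block diagonal, and their blocks are those of
Lemma~\ref{lem:gram} for $(\omega_i,m_i)$. If $\eta_k\le1$, that lemma gives
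\begin{equation}\label{eqn:sizes}
\|W_c^{-1/2}\|^2=\|W_c^{-1/2}\Phi_c\|^2=\|\Gamma_c^{-1}\|=O(\eta_k),
\end{equation}
$$
\Gamma_c^{-1}=\blkdiag\big(\eta_k(\omega_i,m_i)\,\ell_i\ell_i^*\big)+O(\eta_k^2).
$$
For small $\eta_k$, a Neumann series shows that $K_{22}+W_c$ is nonsingular, with inverse
$$
R=W_c^{-1/2}\big(I+O(\eta_k)\big)W_c^{-1/2}.
$$
By Lemma~\ref{lem:prod}, $\mathcal T^{-1}\cL_k$ is the range of $[\Phi^{-1}(U+WV);\ \Phi^*V]$, and
$$
U+WV=\begin{bmatrix}I&0\\K_{21}&K_{22}+W_c\end{bmatrix}.
$$
Thus $\mathcal T^{-1}\cL_k=\Range([I;E])$ with
$$
E=\Phi^*V(U+WV)^{-1}\Phi=
\begin{bmatrix}\Phi_s^*(K_{11}-K_{12}RK_{21})\Phi_s&\Phi_s^*K_{12}R\Phi_c\\
-\Phi_c^*RK_{21}\Phi_s&\Phi_c^*R\Phi_c\end{bmatrix}.
$$
By (\ref{eqn:sizes}), the $(1,1)$ block is $O(\delta_k)$. The off-diagonal blocks are
$O(\sqrt{\delta_k}\,\eta_k)=O(\delta_k+\eta_k^2)$. The $(2,2)$ block is
$\Gamma_c^{-1}+O(\eta_k^2)$, and its norm is at least $\eta_k/2$ for small $\eta_k$. Let
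$\hat\ell_i\in\CC^n$ be $\ell_i$ placed in the position of the block $J_i$ of $D$. We have shown that
\begin{equation}\label{eqn:E}
E=\sum_i\eta_k(\omega_i,m_i)\,\hat\ell_i\hat\ell_i^*+O(\delta_k+\eta_k^2),\qquad
\frac{\eta_k}2\le\|E\|\le C(\delta_k+\eta_k).
\end{equation}

We now return to the original coordinates. The first $n$ columns of $\mathcal T$ span $\cL_+$, so
$$
\mathcal T=\begin{bmatrix}I&0\\X_+&I\end{bmatrix}\begin{bmatrix}P_{11}&P_{12}\\0&P_{22}\end{bmatrix}
$$
with $P_{11}$ and $P_{22}$ nonsingular. For small $\|E\|$ the matrix $P_{11}+P_{12}E$ is
nonsingular. Then $X_k$ exists, and
$$
X_k-X_+=P_{22}E(P_{11}+P_{12}E)^{-1}=P_{22}EP_{11}^{-1}+O(\|E\|^2).
$$
In particular $\|X_k-X_+\|$ lies between two constant multiples of $\|E\|$. Together with
(\ref{eqn:E}), this proves (\ref{eqn:expansion}) and (\ref{eqn:twosided}), with the linearly
independent matrices
$$
Y_i=P_{22}\hat\ell_i\hat\ell_i^*P_{11}^{-1}=y_i'y_i^*,\qquad
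y_i=P_{11}^{-*}\hat\ell_i,\quad y_i'=P_{22}\hat\ell_i .
$$

Finally, comparing (\ref{eqn:Hplus}) with (\ref{eqn:normal}) gives
$$
A_+P_{11}=P_{11}D,\qquad A_+^*P_{22}=P_{22}D^*,\qquad
A_+P_{12}-FP_{22}=-P_{11}\Sigma-P_{12}D^* .
$$
Since $D^*\hat\ell_i=-\imath\omega_i\hat\ell_i$, the first two relations show that $y_i$ and $y_i'$
are left eigenvectors of $A_+$ for $\imath\omega_i$. Multiplying the third by $y_i^*$ and
$\hat\ell_i$ gives $y_i^*Fy_i'=1$. If $\imath\omega_i$ has a single Jordan block, both vectors are
multiples of one vector $y$, and $Y_i=yy^*/(y^*Fy)$. \endproof

\end{document}
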